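# Logarithms Do Not Multiply in Online Job Offloading for Mobile-Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile-edge computing (MEC), an offloaded job reserves an uplink, a server and a downlink in turn. Gao, Kumar and Easwaran studied how to choose these reservations so as to maximize the energy saved by end devices. Their online scheduler, which commits to each job on release, has no guarantee. We ask which guarantees are possible. Suppose that job lifetimes are at most $D$, savings lie in $[1,W]$, both bounds are known, and each server offers a constant number of allocation options. We give a randomized scheduler that is $\tilde O(\log D+\log W\log^{2/3}D)$-competitive against an oblivious adversary, where $\tilde O$ hides powers of $\log\log D$. If the saving of a job determines its offloading and processing durations up to a constant factor, through a known profile, the ratio improves to $\tilde O(\log D+\log W\sqrt{\log D})$. For $W\le D$, we prove that this is optimal up to $\log\log D$ factors. Thus, for $W=D$, the best ratio is $(\log D)^{3/2\pm o(1)}$ on profiled workloads, and its exponent lies between $3/2$ and $5/3$ on arbitrary workloads.

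## I. Introduction

MEC lets battery-powered end devices (EDs) run demanding jobs on nearby servers. A job is offloaded through an access point, processed on a server, and downloaded through a possibly different access point. Jobs compete for all three resources. Since EDs move, each transmission must also fit into a time window in which the ED is covered.

Gao, Kumar and Easwaran [1] formulated this as the Energy Maximization Job Scheduling Problem ($\mathsf{EMJS}$). They gave a constant-factor offline algorithm and an online heuristic, $\mathtt{LBS}$, which fixes the reservations of a job on release. No deterministic scheduler of this kind has a good worst-case ratio. It must accept a first job with a long download, and that download can block $\Omega(D)$ later jobs of equal value.

The standard remedy is to classify jobs and serve one random class [2]. A reservation in $\mathsf{EMJS}$ has three durations and one saving, so this gives the ratio $O(\log^3D\log W)$. In a common workload model, however, the offloading time, the processing time and the saving are all proportional to the input size, and only the output size is unrelated. Two parameters then remain, and classification gives $O(\log D\log W)$. This raises the question studied here: *when each job reserves three resources, must the costs of uncertain durations and uncertain savings multiply?*

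We show that they need not. The contributions are as follows, for a constant number of allocation options and known $D$ and $W$.

- For arbitrary workloads, we propose Shortlist-and-Reserve ($\mathtt{SAR}$), with competitive ratio $\tilde O(\log D+\log W\log^{2/3}D)$ (Theorem 1). To our knowledge, this is the first competitive analysis of online $\mathsf{EMJS}$.
- For *profiled* workloads (Definition 1), which include the proportional model above, we improve the ratio to $\tilde O(\log D+\log W\sqrt{\log D})$ (Theorem 2).
- For $W\le D$, we show that no randomized scheduler improves on Theorem 2 by more than $O((\log\log D)^2)$, even on profiled workloads (Theorem 3).

## II. Related Work

Work on this model can be divided into offline approximation and heuristics. The offline algorithm of [1] builds on split-interval scheduling [3], and Ben Yamin *et al.* [4] treat the underlying flow shop. More recently, Gao *et al.* [5] gave an offline $1/10$-approximation for a model without download contention, and Kumar and Gautam [6] gave a mobility-aware heuristic for multi-stage jobs. None of these studies bounds a competitive ratio.

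Online admission control is well understood when each job uses a small share of a resource. Exponential prices then give a single logarithm [7]. Ekbatani *et al.* [8] obtained the optimal leading constant for servers of large capacity without advance booking. Unlike these settings, a transmission in $\mathsf{EMJS}$ occupies its whole channel.

For exclusive resources, Lipton and Tomkins [9] studied intervals on one machine, and Awerbuch *et al.* [2], [10] studied paths in trees. The closest work is that of Bachmann, Halldórsson and Shachnai [11] on online selection of unweighted intervals and $t$-intervals. We are not aware of a bound below the product of the two logarithms for weighted requests on three exclusive resources.

Several of our tools are borrowed. A deterministic filter followed by random selection appears in [10], [12]. Our marks are the roadblocks of [10], and our prices follow [7]. The flat spans of Section IV-B resemble heavy paths [13]. The single game in Section V follows the stacking construction of [11]. The new elements are the reservation mechanisms of Section IV and the way the games are combined.

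## III. System Model and Problem Formulation

### A. System Model

We use the discrete-time model of [1]. A *machine* is an uplink, a server or a downlink. Each job has a set of *schedule instances*. An instance $\ell$ specifies

- one machine and one interval for each of offloading, processing and downloading;
- a fraction $c$ of the server, chosen from that server's at most $C$ allocation options;
- the saved energy $e(\ell)$.

The three intervals occur in this order, do not overlap in time, and lie between the job's release and deadline. The instances of a job are determined by its coverage windows, capable servers, durations and forwarding delays. Our algorithms use no further property of them.

A schedule contains at most one instance per job. At any time, a link serves at most one instance, and the fractions allocated on a server sum to at most $1$. A job with no chosen instance runs locally and saves nothing. For a set of instances $\mathcal S$, let $e(\mathcal S)=\sum_{\ell\in\mathcal S}e(\ell)$.

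### B. Problem Formulation

**Problem Definition.** A job is revealed on release. The scheduler must then irrevocably choose one of its instances or run it locally. Every lifetime, from release to deadline, has at most $D\ge16$ slots, and every saving lies in $[1,W]$. The scheduler knows $D$, $W$ and $C$. It is *$R$-competitive* if, on every input fixed in advance, its expected saving is at least $\mathrm{OPT}/R$, where $\mathrm{OPT}$ is the offline optimum.

Logarithms are to base $2$. The *class* of an instance is $\lfloor\log e(\ell)\rfloor$.

**Definition 1 (Profiled Workload).** Let $\lambda\ge1$ be an integer. A workload is *$\lambda$-profiled* if the scheduler knows in advance a positive integer $\tau$ for each pair (uplink, class) and each triple (server, option, class), such that every corresponding offloading or processing duration lies in $[\tau,\lambda\tau]$. Download durations are unrestricted.

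## IV. A Competitive Algorithm for Online EMJS

*Motivation for $\mathtt{SAR}$.* Serving a single class costs a factor of about $\log W$. We instead serve a *band* of $S$ consecutive classes at total cost $\tilde O(\log D)$, which saves a factor of $S$. The obstacle is that a valuable interval may cover many cheap intervals that arrived earlier. These must step aside before the valuable one is known. We arrange this through shared random coins.

Let $L$ be the least power of two with $2^L\ge4D$, so that $L=\Theta(\log D)$. We take $S=\lceil L^{1/3}\rceil$ for arbitrary workloads and $S=\lceil\sqrt L\rceil$ for profiled workloads. Define
$$\Lambda=L+S+1,\qquad X=(L+1)2^S,\qquad A=\lceil\log_{3/2}(4X)\rceil .$$
Then $\Lambda=O(L)$, and both $\log X$ and $A$ are $O(S)$.

$\mathtt{SAR}$ begins with three independent random choices.

1. **Option.** Choose $a\in\{1,\dots,C\}$ uniformly. Each server uses only its $a$-th option $c$, if it has one. It is divided into $\lfloor1/c\rfloor$ *lanes*, each treated as an exclusive machine.
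2. **Frames.** Split each slot in two, so that every interval has at least two slots. Cut time into frames of $2^L$ slots, with a uniform offset from $\{0,2^{L-1}\}$. Discard jobs whose lifetime crosses a frame boundary. Copies of a machine in different frames are treated as different machines.
3. **Band.** Partition the classes into $B=\lceil(1+\lfloor\log W\rfloor)/S\rceil$ bands of at most $S$ consecutive classes. Keep only the instances of one uniformly random band, and rescale their savings to $[1,2^S)$.

Let $\mathrm{OPT}'$ be the optimum of the remaining problem, in which all machines are exclusive.

**Lemma 1.** *Every schedule of the remaining problem is feasible for $\mathsf{EMJS}$. In the original energy units, $\mathbf E[\mathrm{OPT}']\ge\mathrm{OPT}/(2CB)$.*

*Proof.* The lanes of a server use at most its capacity, which gives feasibility. A lifetime has at most $2^{L-1}$ slots, so it crosses a boundary for at most one offset. Hence each instance of an optimal schedule survives with probability at least $1/(2CB)$. At most $\lfloor1/c\rfloor$ survivors overlap on a server, so greedy interval coloring assigns them to lanes. ∎

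Until Section IV-D, these three choices are fixed.

### A. The Shortlist

We first build, online and deterministically, a *shortlist* $\mathcal K$ whose instances may conflict with one another. It uses the following state.

- The *load* of a machine in a slot is the number of shortlisted intervals containing that slot. The *price* of the slot is $(2^{\mathrm{load}}-1)/2^L$.
- Each shortlisted interval places a *token* on its first slot and another on its last slot. For a class $i$, the *$i$-age* of a token is the number of class-$i$ intervals that contain it and were shortlisted after its insertion.
- The slots of each machine are the leaves of a complete binary tree of depth $L$. We identify a node with the slots below it, and $n(v)$ is the current number of tokens in node $v$.
- A slot may carry *marks*, each belonging to a class.

An instance $\ell$ is *admissible* if it satisfies three conditions.

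- **(A1)** The total price of the slots it occupies is at most $e(\ell)$.
- **(A2)** None of its intervals contains a mark of its class.
- **(A3)** For each of its intervals, the lowest node $v$ containing the interval has $n(v)\le X$.

**Algorithm 1: $\mathtt{Shortlist}$** (on the release of a job)

1. If the job has no admissible instance, stop. Otherwise add to $\mathcal K$ an admissible instance of largest saving. Let $i$ be its class.
2. For each of its three intervals $I$, place class-$i$ marks on
   - the first and last slots of $I$;
   - an *anchor* slot of $I$, specified later;
   - a weighted median of the tokens now in $I$, where a token has weight $(3/2)^{i\text{-age}}$.
3. Update the loads and ages. Then insert the six new tokens one at a time.

Here a weighted median is a slot of $I$ such that the tokens strictly on either side carry at most half of the total weight. The next two lemmas hold for any choice of anchors.

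**Lemma 2.** *Every load is at most $\Lambda$, and $e(\mathcal K)\ge\mathrm{OPT}'/33$.*

*Proof.* By (A1), a slot used by a newly shortlisted instance had $2^{\mathrm{load}}-1<2^{L+S}$. Its load was therefore at most $L+S$, and is now at most $\Lambda$.

An instance occupies at most $2^L$ slots in total. Shortlisting $\ell$ thus raises the sum of all prices by at most the price of $\ell$ plus $1$, which is at most $2e(\ell)$. The final sum of prices is at most $2e(\mathcal K)$.

Classify the instances of an optimal schedule by their status on release.

- Each admissible instance saves no more than the shortlisted instance of its job. These contribute at most $e(\mathcal K)$.
- The instances violating (A1) occupy disjoint slots, and prices only increase. These contribute at most $2e(\mathcal K)$.
- Each $\ell\in\mathcal K$ places at most $12$ marks. A mark blocks at most one optimal instance, whose saving is below $2e(\ell)$. Violations of (A2) contribute at most $24e(\mathcal K)$.
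- There are $6|\mathcal K|$ tokens, each lying in $L+1$ nodes. So at most $6|\mathcal K|/2^S$ nodes ever have more than $X$ tokens. Two intervals with the same lowest containing node both contain the last slot of its left child. Hence each such node blocks at most one optimal instance, and violations of (A3) contribute at most $6|\mathcal K|\le6e(\mathcal K)$.

The four bounds sum to $33e(\mathcal K)$. ∎

Suppose that an earlier shortlisted interval $J$ meets a shortlisted interval $I$ on the same machine. Then either $J$ contains $I$, or $I$ contains a token of $J$. If they have the same class, (A2) excludes the second case. Define the *nesting* $\nu(I)$ as one plus the number of earlier intervals of the same class that contain $I$.

The next lemma shows that a deeply nested interval never comes as a surprise to the tokens it covers.

**Lemma 3.** *Let $x$ be a token lying in a class-$i$ interval $I$ when $I$ is shortlisted. At its insertion, $x$ already lay in at least $\nu(I)-1-A$ shortlisted intervals of class $i$.*

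*Proof.* Let $Z(I)$ be the total weight of the tokens in $I$ in line 2. We show $Z(I)\le4X$ by induction over the class-$i$ intervals. By (A3), $I$ contains at most $X$ tokens. If no earlier class-$i$ interval meets $I$, all of them have weight $1$.

Otherwise, let $J$ be the latest such interval. Then $I\subset J$, and by (A2), $I$ lies strictly on one side of the median of $J$. The tokens of $I$ that were present in line 2 for $J$ have since aged exactly once. All other tokens of $I$ have $i$-age $0$. Therefore
$$Z(I)\le\tfrac32\cdot\tfrac12Z(J)+X\le4X .$$
It follows that $x$ has $i$-age at most $A$. All $\nu(I)-1$ earlier class-$i$ intervals containing $I$ contain $x$, and at most $A$ of them came after $x$. ∎

### B. The Key System

A *key system* on a machine works online. It gives each token, on insertion, a set of keys that the token *holds*. It gives each shortlisted interval $I$ a key $\kappa(I)$ and its anchor. We require that

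> every token lying in $I$ when $I$ is shortlisted holds $\kappa(I)$.

Different machines have different keys.

**Lemma 4.** *There is a key system in which each token holds at most $Q=O(S\log^3L)$ keys, and the intervals with a given key have at most $g=O(\log^2L)$ distinct anchors. In particular, at most $g$ intervals of each class have the same key.*

*Proof.* A *span* is a range of tree depths $[a,b]$ obtained from $[0,L]$ by repeated halving, with $b-a\ge1$. Let $q=\log L$. A key is a pair $([a,b],u)$ with $u$ a node at depth $a$. For a token $x$, let $x_d$ be its ancestor at depth $d$.

Let $P$ be a growing multiset of nodes, all at one depth that is at least $b$. Let $n_P(v)$ count its elements at or below $v$. Call $[a,b]$ *flat* for $x$ with respect to $P$ if $n_P(x_b)>\frac23n_P(x_a)$. We use two facts, for any $N\ge1$.

**(F1)** At a fixed time, consider the spans of one length with $1\le n_P(x_b)$ and $n_P(x_a)\le N$. At most $2\log N$ of them are not flat for $x$. Indeed, $n_P(x_d)$ is nonincreasing in $d$, and each such span reduces it by a factor of at least $3/2$.

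**(F2)** Fix a key $([a,b],u)$. While $n_P(u)\le N$, at most $1+\log N$ distinct nodes $w$ at depth $b$ below $u$ can ever satisfy $n_P(w)>\frac23n_P(u)$. To see this, suppose that $w$ does so when $n_P(u)=s$, and a different node does so later, when $n_P(u)=s'$. Then $s'>\frac23s'+\frac23s$, so $s'>2s$.

*Keys of a token.* Every key has an associated set of nodes, initially empty. After a token $x$ has been counted in $n(\cdot)$, it calls $\mathtt{Outer}([0,L])$.

$\mathtt{Outer}([a,b])$:

1. If $n(x_b)>X$, return. Otherwise hold the key $([a,b],x_a)$.
2. If $n(x_a)\le X$ and $[a,b]$ is flat with respect to the multiset of tokens, add $x_b$ to the set $P$ associated with this key and call $\mathtt{Inner}([a,b],P)$.
3. Otherwise, if $b-a>1$, call $\mathtt{Outer}$ on both halves.

$\mathtt{Inner}([a,b],P)$:

1. Hold the key $([a,b],x_a)$.
2. If $[a,b]$ is flat with respect to $P$, then $x$ *stops* at $[a,b]$ with *exit* $x_b$.
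3. Otherwise, if $b-a>1$, call $\mathtt{Inner}$ on both halves with the same $P$.

By (F2), every associated set has size at most $N=1+\log X$.

For each length, at most one span has $n(x_a)>X\ge n(x_b)$. Together with (F1), this shows that $\mathtt{Outer}$ halves at most $1+2\log X$ spans of each length. It therefore makes $O(q\log X)$ calls. By (F1) again, each of them starts $O(q\log N)$ calls of $\mathtt{Inner}$. Hence $Q=O(q^2\log X\log N)=O(S\log^3L)$.

*Key of an interval.* Let $v$ be the lowest node containing $I$, and let $d<L$ be its depth. Consider the spans containing $[d,d+1]$, from longest to shortest. Let $[a,b]$ be the first one at which some token now in $I$ stopped, or $[d,d+1]$ if there is none. Set $\kappa(I)=([a,b],u)$, where $u$ is the ancestor of $v$ at depth $a$.

Every span in this chain ends below depth $d$, and $n(v)\le X$ by (A3). Counts only grow, so no token of $I$ returned in line 1 of $\mathtt{Outer}$ on these spans. Each token of $I$ therefore followed the chain until it stopped or reached $[d,d+1]$. In particular, it reached $[a,b]$ and holds $\kappa(I)$.

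*Anchor.* Suppose that a token of $I$ stopped at $[a,b]$ with exit $w$. Then $w$ is a proper descendant of $v$, so $I$ meets $w$ without being contained in it. Thus $I$ contains the first or last slot of $w$, and we take such a slot as the anchor. If no token stopped, then $u=v$, and the anchor is the last slot of the left child of $v$.

Finally, fix a key $([a,b],u)$. A stop at this key uses a set $P$ associated with a span containing $[a,b]$ and the corresponding ancestor of $u$. There are at most $q+1$ such sets. By (F2), each produces at most $1+\log N$ exits. Hence
$$g\le1+2(q+1)(1+\log N)=O(\log^2L).$$
Anchors are marked, so by (A2) two intervals of one class cannot share an anchor. ∎

### C. Random Selection

Each $\ell\in\mathcal K$ is assigned on release to a *group* $(o,h)$. Here $o$ is the first operation of $\ell$ whose interval has the largest nesting, and $h$ is the power of two with that nesting in $[h,2h)$. We call $o$ the *main* operation and the other two the *side* operations.

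$\mathtt{SAR}$ chooses one of the $3(1+\lfloor\log\Lambda\rfloor)$ groups uniformly at the start and accepts only its members. It never accepts an instance that conflicts with an accepted one. None of these decisions affects the shortlist. The selection rule depends on a threshold $h_0\ge2A+2$, chosen later.

**Shallow groups ($h<h_0$).** Choose one class of the band uniformly. Sample each member of that class independently with probability $1/(12h)$, and accept it if possible.

A member conflicts with fewer than $6h$ earlier instances of its class. Given that it is sampled, none of these is sampled with probability at least $1/2$. So each member is accepted with probability at least
$$\frac1{24h_0S}. \tag{1}$$

**Deep groups ($h\ge h_0$).** We use three kinds of independent coins.

- Each class is *active* with probability $\rho=h/(32\Lambda)$.
- Each key is *live* with probability $\alpha$.
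- Each instance is *sampled* with probability $p$.

A token *watches* class $i$ if, at its insertion, it lay in at least $h/2$ shortlisted intervals of class $i$. By Lemma 2, a token watches at most $2\Lambda/h$ classes.

**Algorithm 2: $\mathtt{Reserve}$** (for a newly shortlisted member $\ell$)

1. $\ell$ is *eligible* if its class is active, the keys of its two side intervals are live, and it is sampled.
2. $\ell$ *yields* if either
   - a token of its main interval watches an active class other than that of $\ell$, or
   - a token of a side interval holds a live key other than the two side keys of $\ell$.
3. Accept $\ell$ if it is eligible, does not yield, and conflicts with no accepted instance.

**Lemma 5.** *Suppose that $56h\alpha^2p\le1$. Suppose also that, conditioned on a member $\ell$ being eligible, each of the following events has probability at most $1/8$:*

*(i) $\ell$ yields because of a key;*

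*(ii) another member that shares a side key with $\ell$ is eligible.*

*Then $\ell$ is accepted with probability at least $\rho\alpha^2p/2$.*

*Proof.* The member $\ell$ is eligible with probability $\rho\alpha^2p$, and we condition on this event. Its two main tokens watch at most $4\Lambda/h$ classes. It therefore yields because of a class with probability at most $4\Lambda\rho/h=1/8$.

Now let $\ell'$ be an earlier member that conflicts with $\ell$ and shares no side key with it. There are three cases.

*A token of $\ell'$ lies in a side interval $I$ of $\ell$.* This token holds the live key $\kappa(I)$, which is not a side key of $\ell'$. Hence $\ell'$ yields.

*A token of $\ell'$ lies in the main interval of $\ell$.* By (A2), the two classes differ. By Lemma 3, the token lay at insertion in at least $h-1-A\ge h/2$ intervals of the class of $\ell$. It thus watches this active class, and $\ell'$ yields.

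*An interval of $\ell'$ contains an interval of $\ell$.* Fewer than $6h$ such members have the class of $\ell$, and each is eligible with conditional probability $\alpha^2p$. At most $3\Lambda$ have another class, and each is eligible with conditional probability $\rho\alpha^2p$. The probability that any of them is eligible is at most
$$(6h+3\Lambda\rho)\,\alpha^2p\le7h\alpha^2p\le1/8 .$$

Together with (i) and (ii), we have four bad events of probability at most $1/8$ each. If none occurs, $\ell$ is accepted. ∎

### D. Competitive Ratios

Suppose that every shortlisted instance is accepted with probability at least $1/\Gamma$ when its group is chosen. By Lemmas 1 and 2, the competitive ratio is then
$$O\!\left(C\,\Big(1+\frac{\log W}{S}\Big)\,\Gamma\log L\right). \tag{2}$$

**Theorem 1.** *On arbitrary workloads, $\mathtt{SAR}$ has competitive ratio*
$$C\cdot\tilde O\big(\log D+\log W\log^{2/3}D\big).$$

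*Proof.* Take $S=\lceil L^{1/3}\rceil$ and use Lemma 4 on every machine. Set
$$h_0=\max\{2A+2,\;gQ^2\},\qquad\alpha=\frac1{32Q},\qquad p=\min\Big\{\frac1{16g(1+S\rho)},\;\frac1{56h\alpha^2}\Big\}.$$

The four side tokens of $\ell$ hold at most $4Q$ keys. So event (i) of Lemma 5 has probability at most $4Q\alpha=1/8$.

Each side key of $\ell$ is used by at most $g$ members of each class. Such a member is eligible with conditional probability at most $p$ if it has the class of $\ell$, and at most $\rho p$ otherwise. So event (ii) has probability at most $2gp(1+S\rho)\le1/8$.

Lemma 5 therefore applies. Since $h\ge gQ^2$ in a deep group,
$$\frac1{\rho\alpha^2p}=O\Big(gQ^2\Big(\frac\Lambda h+S\Big)+\Lambda\Big)=O(\Lambda+gQ^2S).$$
The same bound holds for the reciprocal of (1). As $gQ^2S=O(S^3\log^8L)$, we may take $\Gamma=O(L\log^8L)$ in (2). ∎

**Theorem 2.** *For every fixed $\lambda$, on $\lambda$-profiled workloads, $\mathtt{SAR}$ with the keys defined below has competitive ratio*
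$$O\big(C\,(\log D+\log W\sqrt{\log D}\,)\log\log D\big).$$

*Proof.* Take $S=\lceil\sqrt L\rceil$. Consider an uplink or a lane, and let $\tau_i$ be its profile value for class $i$, measured in split slots. Its keys are the pairs $(i,t)$ with $t$ a multiple of $\tau_i$.

A class-$i$ interval contains such a slot $t$. We take $t$ as its anchor and $(i,t)$ as its key. A token in slot $s$ holds every key $(i,t)$ with $|s-t|<\lambda\tau_i$. This is a key system, and a token holds at most $2\lambda$ keys per class. Download intervals receive arbitrary anchors and no keys.

Since anchors are marked, no two shortlisted intervals share a key. All class-$i$ intervals containing a given slot have distinct anchors at distance less than $\lambda\tau_i$ from it. Hence nestings on uplinks and lanes are at most $2\lambda$. With $h_0=\max\{2A+2,2\lambda+1\}$, the main operation of every nonempty deep group is therefore the download.

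We make one change to $\mathtt{Reserve}$. A key $(i,t)$ is now live only if its coin, of probability $\alpha$, succeeds *and class $i$ is active*. This leaves eligibility unchanged, and the side keys of an eligible member are still live. The proof of Lemma 5 thus applies as written. Set
$$\alpha=\frac1{64\lambda(1+S\rho)},\qquad p=\min\Big\{1,\frac1{56h\alpha^2}\Big\}.$$
Event (i) has probability at most $4\cdot2\lambda\cdot\alpha(1+S\rho)=1/8$, and event (ii) is impossible. Since $1/(32\Lambda)\le\rho\le1$,
$$\frac1{\rho\alpha^2p}=O\Big(\frac{(1+S\rho)^2}{\rho}+\Lambda\Big)=O(\Lambda+S^2)=O(L).$$
For shallow groups, $h_0S=O(S^2)=O(L)$. We may therefore take $\Gamma=O(L)$ in (2). ∎

**Discussion.** In both theorems, the main operation needs no keys, because Lemma 3 tells earlier jobs which classes may cover them. Only the two side operations need blind reservations. The coins for these reservations also thin out conflicts among nested intervals, so that one random choice serves two purposes. Like the offline algorithm of [1], $\mathtt{SAR}$ enumerates schedule instances and runs in pseudo-polynomial time.

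## V. A Lower Bound for Online EMJS

This section shows that the factor $\sqrt{\log D}$ in Theorem 2 is necessary. The construction uses advance booking: coverage windows begin well after the releases of the jobs.

**Theorem 3.** *For sufficiently large $D$ and $1\le W\le D$, every randomized scheduler has competitive ratio*
$$\Omega\Big(\log D+\frac{\log W\sqrt{\log D}}{\log\log D}\Big).$$
*This holds even for $2$-profiled workloads with $C=1$, zero forwarding delays and one instance per job.*

### A. The Random Input

Fix integers $n\ge4$ and $k\ge1$. The system has $n$ uplinks, $n$ servers whose only option is $c=1$, and one downlink.

**Blocks.** A level-$i$ block is a time interval of length $T_i=2^{n+1}(2n)^i$. There is one block of level $k$. Each block of level $i+1$ is cut into $2n$ equal parts, and the first $n$ parts are its level-$i$ *children*. Thus all descendants of a block lie in its first half.

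**Games.** For each pair $(b,b')$ of consecutive level-$i$ siblings, there is a *game* of $n$ jobs. Draw a uniformly random permutation $\pi$ of the servers, and let $H_1$ be the last $2^n$ slots of $b'$. For $j=1,\dots,n$, job $j$ is defined as follows.

- It offloads on uplink $j$ throughout $b$.
- It downloads throughout $J_j$, the first half of $H_j$.
- It can run only on server $\pi(j)$, and its processing duration is exactly the gap between $b$ and $J_j$.
- It saves energy $(2n)^i$.

After job $j$, toss a fair coin. On heads, call the job *fatal* and set $H_{j+1}=J_j$. On tails, let $H_{j+1}$ be the second half of $H_j$. All permutations and coins are independent.

These jobs fit the model of [1]. Use unit data rates, take $b$ and $J_j$ as the coverage windows, and choose the local processing power to give the stated saving. Each job then has exactly one instance. Its offloading duration is $T_i$. Its processing interval covers the first half of $b'$ and has length in $[T_i/2,T_i]$. Different levels have different classes, so the workload is $2$-profiled.

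**Phases.** For $i=0,\dots,k-1$, phase $i$ releases the $(n-1)n^{k-i-1}$ games of level $i$, one after another. Jobs are released one per slot, all before the level-$k$ block begins. Their deadlines are at the end of that block. There are at most $2n^{k+1}$ jobs, so every lifetime is at most $2^{n+2}(2n)^k$.

The non-fatal jobs of a phase form a feasible schedule. The expected optimum of the input that ends after phase $i$ is therefore at least
$$\frac n2\,(n-1)n^{k-i-1}(2n)^i\;\ge\;\frac n4\,2^in^k. \tag{3}$$

### B. Analysis

Fix a scheduler. Expectations are taken over both the input and the scheduler's coins. Call a game *touched* if at least one of its jobs is accepted.

**Lemma 6.** *The expected number of accepted jobs in a game is at most twice the probability that the game is touched.*

*Proof.* The coin of a job is independent of the decision on that job. So, in expectation, half of the accepted jobs are fatal. A fatal job conflicts with all later jobs of its game, so at most one accepted job of a game is fatal. ∎

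A *cell* is a pair consisting of an uplink or server and a block. It is *clean* if no job accepted so far uses that machine during that block, and *dirty* otherwise. Its parent is the cell with the same machine and the parent block.

Job $j$ of a game uses the cells $(\text{uplink }j,b)$ and $(\text{server }\pi(j),b')$, and no other job of that phase uses them. It can be accepted only if both are clean, since its intervals cover all descendants of these blocks.

Let $Y_i$ be the number of clean level-$i$ cells at the start of phase $i$, with $Y_k$ measured at the end of the input. Put $N_i=Y_i-nY_{i+1}$. This is the number of level-$i$ cells that are clean at the start of phase $i$ and whose parent is dirty at its end.

**Lemma 7.** *The expected number of touched games in phase $i$ is at most $\mathbf E[N_i]/\sqrt n$.*

*Proof.* Just before a game $(b,b')$, call a cell *exposed* if it is clean and its parent is dirty. Let $a$ be the number of exposed uplink cells at $b$, and $a'$ the number of exposed server cells at $b'$. Each cell is counted in at most one game, so the sum of $a+a'$ over the phase is at most $N_i$.

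Consider the first accepted job of a touched game. Either both of its cells were exposed, or it makes a clean parent dirty.

The first case requires $\pi$ to pair an exposed uplink with an exposed server. Since $\pi$ is independent of the past, this has conditional probability at most
$$\min\Big\{1,\frac{aa'}n\Big\}\le\sqrt{\frac{aa'}n}\le\frac{a+a'}{2\sqrt n}.$$

In the second case, the parent had $n$ clean children at the start of the phase, all of which are counted in $N_i$. This case therefore occurs at most $N_i/n$ times.

The claim follows because $\frac1{2\sqrt n}+\frac1n\le\frac1{\sqrt n}$ for $n\ge4$. ∎

*Proof of Theorem 3.* There are $2n^{k-i+1}$ cells of level $i$. Define
$$\delta_i=\frac{\mathbf E[N_i]}{2n^{k-i+1}}=\frac{\mathbf E[Y_i]}{2n^{k-i+1}}-\frac{\mathbf E[Y_{i+1}]}{2n^{k-i}} .$$
These numbers are nonnegative and telescope, so $\sum_i\delta_i\le1$. By Lemmas 6 and 7, the expected saving in phase $i$ is at most $4\sqrt n\,2^in^k\delta_i$.

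Suppose that the scheduler is $R$-competitive. Its behavior through phase $i$ is the same whether or not the input ends there. Comparison with (3) gives
$$4\sqrt n\sum_{j\le i}2^{j-i}\delta_j\ge\frac n{4R},\qquad i=0,\dots,k-1 .$$
Summing over $i$ yields $8\sqrt n\ge kn/(4R)$, that is, $R\ge k\sqrt n/32$. Moreover, on a single level-$0$ game the expected optimum is at least $n/2$, so Lemma 6 gives $R\ge n/4$.

Finally, choose
$$n=\Big\lfloor\frac{\log D}4\Big\rfloor,\qquad k=1+\Big\lfloor\frac{\log W}{2\log(2n)}\Big\rfloor .$$
All savings are at most $(2n)^{k-1}\le\sqrt W$. All lifetimes are at most $8nD^{3/4}$, which is at most $D$ for large $D$. The two bounds on $R$ now give the theorem. ∎

## VI. Conclusion

This paper studied online $\mathsf{EMJS}$ with commitment on release. For a constant number of allocation options, the costs of uncertain durations and uncertain savings do not multiply. On profiled workloads with $W\le D$, the optimal randomized ratio is $\log D+\log W\sqrt{\log D}$, up to $\log\log D$ factors.

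For arbitrary workloads our bounds do not meet: when $W=D$, the exponent of $\log D$ lies between $3/2$ and $5/3$. Determining it remains open, as does removing the factor $C$. The guarantees are asymptotic, and we make no claim that $\mathtt{SAR}$ outperforms $\mathtt{LBS}$ on typical workloads.
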